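# From Repeated Squaring to State Recovery in World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model trained to predict its own next representation can recover a linear Gaussian state from nonlinear observations. Anonymous (2026) shows that, under a spectral margin, every optimal whitened encoder is an orthogonal image of the state, even when some action directions are never excited. The dynamics are then determined up to an explicit affine set. Existing proofs of state recovery expand the encoder in multivariate Hermite polynomials and diagonalize the Gaussian prediction operator. We replace this machinery by two elementary estimates, one from Taylor's formula and one from the Cauchy–Schwarz inequality. The resulting proof takes about a page and uses no orthogonal polynomials, operator spectra or Gaussian functional inequalities. It covers all measurable whitened encoders, with the original margin and stability constant.

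## 1 Introduction

A predictive world model chooses the features that it will predict. It may therefore discard a noisy state coordinate in favor of a nonlinear function of a more predictable one. A recovery theorem must rule out every such exchange before action effects can be read from the predictor.

Anonymous (2026) does so for linear Gaussian dynamics under partial action coverage. The main result of that paper has two parts. If the covariance $R$ of the predictable signal satisfies $\lambda_{\min}(R)>\lambda_{\max}(R)^2$, every optimal encoder recovers the state up to an orthogonal matrix (Theorem 1 there). In the recovered coordinates, the compatible dynamics form an affine fiber (Theorem 2 there). The difficulty lies in the first part. One must show that a feature orthogonal to all affine functions has at most a fraction $\lambda_{\max}(R)^2$ of its variance predictable.

Our observation is that a crude version of this bound improves itself. Let $c(M)$ be the correlation between the values of such a feature at two standard Gaussian vectors with symmetric cross-covariance $M$. For a feature with bounded second derivatives,

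$$|c(M)|\le\kappa\|M\|_{\rm op}^2\quad\text{(Taylor)},\qquad c(M)^2\le c(M^2)\quad\text{(Cauchy–Schwarz)}.$$

Thus $|c(M)|^n\le\kappa\|M\|_{\rm op}^{2n}$ for $n=2,4,8,\dots$, and taking roots removes $\kappa$. The resulting bound does not depend on smoothness, so it extends to all square-integrable features.

This note contributes the following.

1. **An elementary proof of state recovery.** We prove the sharp correlation bound from first principles. It yields one inequality for the loss, which gives both exact and approximate recovery.
2. **A complete route to the identified set.** The same inequality determines the optimal predictor on the behavior data. A second-moment identity then gives the fiber and the number of probe directions that remove it.

The theorems are those of Anonymous (2026). The contribution is their proof.

## 2 Related Work and Motivation

### 2.1 Related Work

**State recovery by prediction.** Klindt et al. (2026) prove orthogonal recovery for isotropic Gaussian transitions without actions, using Hermite expansions and Mehler's formula. They also give an argument through Dirichlet energy and the Mazur–Ulam theorem, for the regime in which the correlation tends to one. Zhang et al. (2026) treat controlled dynamics under the margin used here, with Gaussian encoder outputs. Anonymous (2026), the closest work, requires only whitened outputs and allows singular action coverage. Both controlled results use Hermite expansions. Wang & Gao (2026) combine the Hermite spectrum with eigenvalue interlacing to find the exact threshold for whitened encoders without actions. We keep the split of the encoder into linear and nonlinear parts from this literature, and the trace comparison for the linear part from Anonymous (2026).

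**Gaussian correlation bounds.** Gebelein (1941) bounded the correlation of centered functions of a Gaussian pair. Lemma 4 below is the next-order bound. Its statement is a classical consequence of Mehler's formula (cf. Arcones, 1994), and it corresponds to the nonlinear bound in Proposition 10 of Anonymous (2026).

**Removing constants by iteration.** For a reversible Markov chain, exponential decay on a dense class of functions implies an $L^2$ spectral gap, whatever the constants in front. This principle appears in Röckner & Wang (2001), Ollivier (2009), and Hairer et al. (2014, Proposition 2.8 and Lemma 2.9). The last of these proves it with the spectral theorem. We apply the principle one order higher, with bounded Hessians in place of Lipschitz bounds. Repeated squaring is the familiar device that identifies the norm of a self-adjoint operator with its spectral radius. Expanding around an independent summand to cancel low-order terms goes back to Lindeberg (1922).

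### 2.2 From a Full Spectrum to a Single Bound

The Hermite proof rests on a body of Gaussian analysis. One constructs the multivariate Hermite system, proves that it is orthogonal and complete, and computes the conditional expectation of each member in an eigenbasis of $R$. This determines every singular value of the prediction operator, although recovery needs only one upper bound.

We prove that bound directly. The only approximation fact we use is that smooth compactly supported functions are dense in $L^2(\mu)$. This holds for every finite Borel measure $\mu$ on $\mathbb R^d$, so it carries no information about the Gaussian model.

## 3 Setting and identification target

We work in the model of Anonymous (2026). The state $Z\in\mathbb R^d$, action $U\in\mathbb R^p$ and next state $Z^+$ satisfy

$$U=KZ+E,\qquad Z^+=AZ+BU+\Xi,\qquad Z\sim\mathcal N(0,I_d),\quad Z^+\sim\mathcal N(0,I_d).\tag{1}$$

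Here $E\sim\mathcal N(0,\Sigma)$ is independent of $Z$, and $\Xi$ is centered Gaussian and independent of $(Z,U)$. Let $S=\operatorname{range}(\Sigma)$, with dimension $r$ and orthogonal projector $P_S$. Any rank $0\le r\le p$ is allowed.

The learner sees $X=g(Z)$ and $X^+=g(Z^+)$, where $s(g(Z))=Z$ almost surely for some measurable $s$. A measurable encoder $h$ with values in $\mathbb R^d$ is *admissible* if $\mathbb Eh(X)=0$ and $\operatorname{Cov}h(X)=I_d$. The loss

$$\mathcal L(h,F)=\mathbb E\|h(X^+)-F(h(X),U)\|^2$$

is minimized over admissible $h$ and a class $\mathcal F$ of measurable predictors. This class is assumed to contain $F_Q(y,u)=QAQ^\top y+QBu$ for each orthogonal $Q$.

Put

$$C=AZ+BU,\qquad R=\operatorname{Cov}(C),\qquad\rho=\lambda_{\max}(R),\qquad\gamma=\lambda_{\min}(R)-\rho^2.$$

By (1), $R+\operatorname{Cov}(\Xi)=I_d$, so $0\preceq R\preceq I_d$. The identification target is

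$$\mathcal I(A,B)=\{(A',B'):A'Z+B'U=AZ+BU\text{ almost surely}\}.$$

## 4 State Representation Recovery

**Theorem 1** (State recovery; Anonymous, 2026, Theorems 1 and 11)**.** *In the setting of Section 3, suppose $\gamma>0$.*

*(i) The minimum loss is $d-\operatorname{tr}R$. For each global minimizer $(h,F)$ there is an orthogonal $Q$ such that, almost surely,*

$$h(g(Z))=QZ,\qquad F(QZ,U)=Q(AZ+BU).$$

*(ii) If $h$ is admissible and some measurable $F$ has $\mathcal L(h,F)\le d-\operatorname{tr}R+\varepsilon$, then there is an orthogonal $Q$ with*

$$\mathbb E\|h(g(Z))-QZ\|^2\le2\varepsilon/\gamma.$$

Both parts follow from one inequality. Let $\delta$ be the mean squared distance from $h(X)$ to the linear functions of $Z$, and let $m=\mathbb E[h(X^+)\mid Z,U]$. Appendix A proves

$$\boxed{\ \mathcal L(h,F)\ \ge\ d-\operatorname{tr}R+\gamma\,\delta+\mathbb E\|F(h(X),U)-m\|^2.\ }\tag{2}$$

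Each unit of variance spent on nonlinear features gives up at least $\lambda_{\min}(R)$ of predictable variance and gains at most $\rho^2$. Example 5 shows that neither (2) nor part (ii) admits a better constant in general.

## 5 Partial Identification and Directed Exploration

Suppose the predictor of a global minimizer is affine, and write $Q^\top F(Qz,u)=A'z+B'u+b$. Theorem 1 gives $A'Z+B'U+b=C$ almost surely. Taking means shows that $b=0$, so $(A',B')\in\mathcal I(A,B)$. Conversely, every pair in $\mathcal I(A,B)$ predicts $C$ and attains the minimum loss.

**Theorem 2** (Affine fiber; Anonymous, 2026, Theorem 2)**.** *In the recovered coordinates,*

$$\mathcal I(A,B)=\{(A-DK,\ B+D):D\in\mathbb R^{d\times p},\ DP_S=0\}.$$

*This set has dimension $d(p-r)$, and every linear map $S^\perp\to\mathbb R^d$ occurs as the restriction of some such $B+D$.*

**Corollary 3** (Probe count; Anonymous, 2026, Theorem 6)**.** *Add $\sum_{i=1}^k\eta_iv_i$ to the action, where $v_i\in\mathbb R^p$ and the $\eta_i\sim\mathcal N(0,\tau_i^2)$, $\tau_i>0$, are independent of each other and of $(Z,E)$. Theorem 2 then holds with $S_k=\operatorname{span}(S,v_1,\dots,v_k)$ in place of $S$ and $\dim S_k$ in place of $r$. The fiber is a single point exactly when $S_k=\mathbb R^p$, and the least $k$ that permits this is $p-r$.*

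Appendix B proves both statements.

## 6 Conclusion

State recovery in a linear Gaussian world model does not require the spectrum of the prediction operator. The square in the margin $\lambda_{\min}(R)-\lambda_{\max}(R)^2$ is the order of a Taylor remainder, and repeated squaring fixes its coefficient at one. The rest of the identification argument uses only second moments. We have not revisited the counterfactual, finite-sample or energy allocation results of Anonymous (2026).

## References

Anonymous. From partial identification to directed exploration in world models. Submitted to ICLR 2027, 2026.

Miguel A. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Annals of Probability*, 22(4):2242–2274, 1994.

Hans Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21:364–379, 1941.

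Martin Hairer, Andrew M. Stuart, and Sebastian J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Annals of Applied Probability*, 24(6):2455–2490, 2014.

David Klindt, Yann LeCun, and Randall Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

Jarl W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

Yann Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 256(3):810–864, 2009.

Michael Röckner and Feng-Yu Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 185(2):564–603, 2001.

Carmen Wang and Xin Gao. Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874, 2026.

Xiangteng Zhang, Yang Guan, Bo Zhang, Hongyang Li, Ya-Qin Zhang, and Shengbo Eben Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

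## A Representation recovery

Let $M$ be symmetric with $0\preceq M\preceq I_d$. An *$M$-pair* consists of two jointly Gaussian $\mathcal N(0,I_d)$ vectors with cross-covariance $M$. A centered Gaussian law is determined by its covariance, so every $M$-pair, in either order, has the law of

$$(V,\ MV+N),\qquad V\sim\mathcal N(0,I_d),\quad N\sim\mathcal N(0,I_d-M^2)\ \text{ independent}.$$

Call a scalar or vector function $f$ *purely nonlinear* if $f(V)$ is square integrable, $\mathbb Ef(V)=0$ and $\mathbb E[f(V)V^\top]=0$.

We use the following standard identity twice. If $Y,Y'$ are conditionally independent and identically distributed given $H$, and $\psi(Y)$ is square integrable, then conditioning on $H$ gives

$$\mathbb E\big\|\mathbb E[\psi(Y)\mid H]\big\|^2=\mathbb E\langle\psi(Y),\psi(Y')\rangle.\tag{3}$$

**Lemma 4** (Correlation of nonlinear features)**.** *If $f$ is purely nonlinear and $(V,V')$ is an $M$-pair, then*

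$$\big|\mathbb E\langle f(V),f(V')\rangle\big|\le\|M\|_{\rm op}^2\ \mathbb E\|f(V)\|^2.\tag{4}$$

*Proof.* By summing over coordinates, it suffices to treat scalar $f$. We may also assume that $f$ is smooth with bounded Hessian. Indeed, approximate $f$ in $L^2(\mathcal N(0,I_d))$ by smooth compactly supported functions, and subtract from each its orthogonal projection onto the affine functions. This makes it purely nonlinear, leaves its Hessian unchanged and does not increase its distance to $f$. Both sides of (4) are continuous in $f\in L^2$.

The case $f=0$ is trivial, so normalize $\mathbb Ef(V)^2=1$. For every $0\preceq M\preceq I_d$, write $c(M)=\mathbb E[f(V)f(MV+N)]$.

*Taylor.* With $L=\sup_x\|\nabla^2f(x)\|_{\rm op}$,

$$\big|f(N+MV)-f(N)-\nabla f(N)^\top MV\big|\le\tfrac L2\|M\|_{\rm op}^2\|V\|^2.$$

Given $N$, the two subtracted terms are affine in $V$, hence orthogonal to $f(V)$. All terms have polynomial growth, so we may multiply by $f(V)$ and take expectations. This gives

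$$|c(M)|\le\kappa\|M\|_{\rm op}^2,\qquad\kappa=\tfrac L2\,\mathbb E\big[|f(V)|\,\|V\|^2\big]<\infty,\tag{5}$$

where $\kappa$ does not depend on $M$.

*Squaring.* Let $N'$ be a copy of $N$ independent of $(V,N)$. Then $(MV+N,\ MV+N')$ is an $M^2$-pair. By Cauchy–Schwarz and (3),

$$c(M)^2=\Big(\mathbb E\big[f(V)\,\mathbb E[f(MV+N)\mid V]\big]\Big)^2\le\mathbb E\Big[\mathbb E[f(MV+N)\mid V]^2\Big]=c(M^2).\tag{6}$$

Iterate (6) and apply (5) to $M^n$. For $n=2,4,8,\dots$,

$$|c(M)|^n\le c(M^n)\le\kappa\|M\|_{\rm op}^{2n}.$$

Take $n$th roots and let $n\to\infty$. □

*Proof of Theorem 1.* Let $h$ be admissible and set

$$\phi=h\circ g,\qquad W=\mathbb E[\phi(Z)Z^\top],\qquad f(z)=\phi(z)-Wz,\qquad\delta=\mathbb E\|f(Z)\|^2.$$

Then $f$ is purely nonlinear, and whitening gives $I_d=WW^\top+\operatorname{Cov}f(Z)$. Hence $\|W\|_{\rm op}\le1$, and

$$J:=I_d-W^\top W\succeq0,\qquad\operatorname{tr}J=\delta.$$

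Draw a second next state $Y=C+\Xi'$, where $\Xi'$ is a copy of $\Xi$ independent of $(Z,U,\Xi)$. Then $(Z^+,Y)$ is an $R$-pair. Each member is a linear function of the other plus independent centered noise, so $\mathbb E\langle f(Z^+),WY\rangle=\mathbb E\langle WZ^+,f(Y)\rangle=0$. For $m=\mathbb E[\phi(Z^+)\mid Z,U]$, identity (3) and Lemma 4 give

$$\begin{aligned}\mathbb E\|m\|^2&=\operatorname{tr}(WRW^\top)+\mathbb E\langle f(Z^+),f(Y)\rangle\\&\le\operatorname{tr}R-\operatorname{tr}(RJ)+\rho^2\delta\\&\le\operatorname{tr}R-\gamma\delta.\end{aligned}$$

The last step uses $\operatorname{tr}(RJ)\ge\lambda_{\min}(R)\operatorname{tr}J$. The prediction $F(\phi(Z),U)$ is a function of $(Z,U)$, so by Pythagoras

$$\mathcal L(h,F)=d-\mathbb E\|m\|^2+\mathbb E\|F(\phi(Z),U)-m\|^2,$$

with both sides infinite if the prediction is not square integrable. The last two displays prove (2).

(i) The encoder $s$ is admissible, and $\mathcal L(s,F_{I_d})=\mathbb E\|\Xi\|^2=d-\operatorname{tr}R$. By (2) this is the minimum, and any minimizer has $\delta=0$ and $F(\phi(Z),U)=m$ almost surely. Then $J=0$, so $Q:=W$ is orthogonal, and $\phi(z)=Qz$ for Gaussian-almost every $z$. It follows that $m=QC$.

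(ii) By (2), $\delta\le\varepsilon/\gamma$. Take a polar decomposition $W=QT$, with $Q$ orthogonal and $T=(W^\top W)^{1/2}$. Since $0\preceq T\preceq I_d$,

$$\mathbb E\|\phi(Z)-QZ\|^2=2\operatorname{tr}(I_d-T)\le2\operatorname{tr}(I_d-T^2)=2\delta\le2\varepsilon/\gamma.\qquad\square$$

The next example is not needed for the proof. It uses the usual quadratic competitor (cf. Wang & Gao, 2026) to show that the argument loses nothing in the constants.

**Example 5** (Equality)**.** Take $d=2$, $g(z)=z$, $B=0$, $A=\operatorname{diag}(\sqrt\rho,\sqrt\lambda)$ and $\operatorname{Cov}(\Xi)=I_2-A^2$, where $0<\rho^2<\lambda\le\rho<1$. Then $R=\operatorname{diag}(\rho,\lambda)$ and $\gamma=\lambda-\rho^2$. The encoder $h(z)=(z_1,(z_1^2-1)/\sqrt2)$ is admissible, with $W=\operatorname{diag}(1,0)$ and $\delta=1$. The predictor $F(y,u)=(\sqrt\rho\,y_1,\rho y_2)$ returns $m$, so

$$\mathcal L(h,F)=2-\rho-\rho^2=d-\operatorname{tr}R+\gamma,\qquad\min_Q\mathbb E\|h(Z)-QZ\|^2=\min_Q\,(4-2Q_{11})=2.$$

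Equality holds in (2), and in Theorem 1(ii) with $\varepsilon=\gamma$.

## B Geometry of the Affine Identified Set

Anonymous (2026) obtains the fiber from a lemma on Gaussian supports. Identity (7) below, which that paper uses for its excess risk formula, already suffices.

*Proof of Theorem 2.* Given $(A',B')$, put $D=B'-B$ and $G=A'-A+DK$. Then $A'Z+B'U-C=GZ+DE$. Since $Z$ and $E$ are centered and independent,

$$\mathbb E\|A'Z+B'U-C\|^2=\|G\|_F^2+\|D\Sigma^{1/2}\|_F^2.\tag{7}$$

The pair lies in $\mathcal I(A,B)$ exactly when (7) vanishes. As $\operatorname{range}(\Sigma^{1/2})=S$, this means $A'=A-DK$ and $DP_S=0$. Such a $D$ is zero on $S$ and arbitrary on $S^\perp$, and distinct matrices $D$ give distinct pairs. This yields the dimension $d(p-r)$ and the claim about restrictions. □

*Proof of Corollary 3.* The probes add $\sum_i\tau_i^2\|Dv_i\|^2$ to the right side of (7). The total vanishes exactly when $G=0$ and $D$ is zero on $S_k$. This forces $D=0$ exactly when $S_k=\mathbb R^p$. Since $\dim S_k\le r+k$, at least $p-r$ probes are needed, and a basis of $S^\perp$ attains that number. □
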